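# The Price of an Unknown Link: Inapproximability of Robustly Learning Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider proper agnostic learning of single-index models under well-behaved distributions, for monotone links whose slope is at most $b$ everywhere and at least $a$ on the positive axis. Zarifis, Wang, Diakonikolas and Diakonikolas obtained the approximation factor $O((b/a)^4)$ and asked whether the dependence on $b/a$ can be removed. We prove that the factor $(b/a)^{4/9-\delta}$ is NP-hard for every $\delta>0$. Part of this hardness comes from the link being unknown: for a known link, the optimal exponent is exactly $2/5$. For an unknown link we attain $\tilde O((b/a)^{1/2})$. This exponent is optimal among learners that, like the earlier one, need density bounds only on planes through the target vector.

## 1 Introduction

A single-index model (SIM) is a function $x\mapsto u(w\cdot x)$ with an unknown vector $w$ and an unknown link $u$. Monotone Lipschitz SIMs can be learned efficiently when the label noise has mean zero [KS09, KKKS11]. In the agnostic model the labels are arbitrary, and the learner competes with the best SIM in the loss $\mathcal L_2(w;u)=\mathbf E_{(x,y)\sim\mathcal D}[(u(w\cdot x)-y)^2]$.

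**Problem 1.1 (Robustly Learning SIMs [ZWDD24]).** Fix a class of marginals and a class $\mathcal F$ of links. Given $\epsilon,W>0$ and samples from $\mathcal D$, a *$C$-approximate proper learner* outputs $\hat w$ and $\hat u\in\mathcal F$ such that, with probability at least $2/3$,
$$\mathcal L_2(\hat w;\hat u)\le C\,\mathrm{OPT}+\epsilon,\qquad \mathrm{OPT}=\min_{\|w\|_2\le W,\ u\in\mathcal F}\mathcal L_2(w;u).$$
In the *known-link* version, $\mathcal F=\{u^*\}$ and the learner can evaluate $u^*$.

Let $\kappa=b/a$ be the slope ratio of the link class defined below. For a known link, factors polynomial in $\kappa$ were obtained in [DKTZ22, WZDD23]. For an unknown link, [ZWDD24] proved $C=O(\kappa^4)$, and [WZD26] later weakened the distributional assumptions. An improper learner achieves $O(\kappa)$ for bi-Lipschitz links [GGKS23].

The concluding question of [ZWDD24] is whether a constant factor remains possible when $a=0$, even for a known link. For Gaussian marginals it does [ZWDD25, WZDD25]. Published hardness results leave the general question open, since they concern $C=1$ [DKZ20, GGK20] or use marginals that are not well-behaved [DKMR22]. We ask:

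> *How must the approximation factor grow with $b/a$, and does the answer depend on whether the link is known?*

We show that it must grow polynomially, with a strictly larger exponent when the link is unknown.

### 1.1 Overview of Results

**Distributional Assumptions.** We use the class from [ZWDD24] and one relaxation of it. Throughout, $L$ and $R$ are constants.

**Definition 1.2 (Well-Behaved Distributions).** A marginal is *$(L,R)$-well-behaved* if its projection on every subspace $V$ of dimension at most two has a density $\gamma_V$ with
$$\gamma_V(z)\ge L\ \text{ for }\|z\|_\infty\le R,\qquad \gamma_V(z)\le L^{-1}e^{-L\|z\|_2}\ \text{ for all }z.$$
It is well-behaved *along $w^*$* if this holds for every plane containing $w^*$.

**Unbounded Activations.** The link class is unchanged.

**Definition 1.3.** The class $\mathcal U_{(a,b)}$ consists of the non-decreasing $b$-Lipschitz functions $u$ with $u(0)=0$ and $u(z)-u(z')\ge a(z-z')$ for $z\ge z'\ge0$.

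A learner is *efficient* if it runs in time $\mathrm{poly}(d,b,1/a,W,1/\epsilon)$, as that of [ZWDD24] does. All our lower bounds hold for every fixed $\delta>0$, with $W=2$ and suitable absolute constants $L,R$.

**Theorem 1.4 (Main Result).** *Unless $\mathrm{NP}=\mathrm{RP}$, no efficient proper learner for $\mathcal U_{(a,b)}$ under well-behaved marginals has $C=O(\kappa^{4/9-\delta})$.*

A learner that is given the link can beat this bound.

**Theorem 1.5 (Known Link).** *For a known $u^*\in\mathcal U_{(a,b)}$ and well-behaved marginals, an efficient proper learner achieves $C=O(\kappa^{2/5}\log^2(2\kappa))$. Unless $\mathrm{NP}=\mathrm{RP}$, none achieves $O(\kappa^{2/5-\delta})$.*

Call a learner *directional* if it guarantees loss $C\mathcal L_2(w^*;u^*)+\epsilon$ for every admissible pair $(w^*,u^*)$ such that the marginal is well-behaved along $w^*$. Every direction lies in a plane through $w^*$, so this assumption still gives subexponential tails. The analysis in [ZWDD24] uses only such planes and tails.

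**Theorem 1.6 (Unknown Link, Directional Learners).** *An efficient directional proper learner for $\mathcal U_{(a,b)}$ achieves $C=O(\kappa^{1/2}\log^2(2\kappa))$. Unless $\mathrm{NP}=\mathrm{RP}$, none achieves $O(\kappa^{1/2-\delta})$.*

| Setting | Hard below exponent | Achieved exponent |
|---|---|---|
| Known link | $2/5$ | $2/5$ |
| Unknown link | $4/9$ | $1/2$ (was $4$ in [ZWDD24]) |
| Unknown link, directional | $1/2$ | $1/2$ |

The lower bounds allow the learner to output any vector and any non-decreasing link. Dividing the labels by $b$ therefore rules out a constant factor for monotone $1$-Lipschitz links, known or unknown. This answers the question of [ZWDD24] negatively for proper learners.

### 1.2 Technical Overview

This overview suppresses small powers of $m$. We start from $m$ vectors $\xi_i$ for which two cases are hard to distinguish. In the first, some short $v$ has $v\cdot\xi_i\ge1/m$ for all but a few $i$. In the second, every $v$ has $v\cdot\xi_i\le0$ for many $i$.

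**Example 1.7.** Take $a=1$ and $w^*=(1,\theta v)$ with $\theta$ small. Represent an inequality by a *window*: two clusters that differ by $(0,\xi_i)$, with labels that differ by $H\approx\kappa\theta/m$. A monotone link pays $H^2$ on each violated window. The clusters must have width about $1/m$. If there are $N$ windows per length $\theta$ of the first axis, the density upper bound allows them total mass $M\approx N/m^2$. A bulk component supplies the density lower bound and costs $w^*$ a loss of $\theta^2$. The two cases have losses $\theta^2+MH^2/m$ and $MH^2$, so the gap is $m$ when $\kappa^2=m^5/N$.

A few of the numbers $|v\cdot\xi_i|$ are of order one, and the reduction does not know which. To use a fixed link, it leaves room $\theta$ around every window. This gives $N=1$ and the exponent $2/5$.

Our main idea is to let the *solution* allocate the room. We add coordinates through which $w^*$ pushes windows apart exactly where it needs to. The resulting link depends on the satisfying assignment, which is allowed when the link is unknown. This permits $N=m$ and the exponent $1/2$ in the directional setting.

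The new coordinates create a difficulty: other vectors can use them to stack many windows, violating the density bound in planes that miss $w^*$. We therefore multiply each cluster center by a random factor $1\pm1/N$, so any vector that moves a cluster also blurs it. This restores the bound in *all* planes up to $N=\sqrt m$, giving the exponent $4/9$.

The algorithms replace the residual $r$ in the surrogate gradient by a score that behaves like $r|r|$. Noise is then charged through its square. The error that escapes this score lies in a thin region, which anti-concentration controls.

**Technical Comparison to Prior Work.** Hardness for linear inequalities goes back to [ABSS97]; see [DKM19] for the version with a margin. We need a nearly linear gap with additional $\ell_1$ control, and we prove it in Appendix A. The idea of obtaining a polynomial gap from sparse indicator tables of an algebraic encoding comes from recent work on the nearest codeword problem [Ope26, Son26]. Our version combines Sherali–Adams constraints [SA90] with the expanders of [GUV09]. The algorithms build on the inverse-link inequality of [KKKS11, ZWDD24], the misalignment argument of [ZWDD24], and the random signs of [WZDD25].

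## 2 Preliminaries

**Basic Notation.** For a vector $v$, we write $|v|$, $v_+$ and $v_-$ for its entrywise absolute value, positive part and negative part. The all-ones vector is $\mathbf 1$, the component of $v$ orthogonal to $w$ is $v^{\perp_w}$, and $\mathbb B(r)$ is the centered Euclidean ball of radius $r$.

**Asymptotic Notation.** We write $E\lesssim F$ for $E=O(F)$. Reductions assume that the input is sufficiently large. A quantity is *negligible* if it is smaller than every inverse polynomial. As usual, we ignore the rounding of real samples to polynomially many bits.

**Probability.** We use the VC inequality: for a class of VC dimension $d$ and $n$ samples, all empirical probabilities are accurate to $O(\sqrt{(d+\log(1/\eta))/n})$ with probability $1-\eta$.

**Organization.** Section 3 proves the lower bounds and Section 4 gives the algorithms. Two supporting proofs are in the appendices.

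## 3 Main Structural Result: Hard Well-Behaved Instances

**Proposition 3.1.** *Fix $\delta\in(0,1/100)$ and one of the choices $N=1,\sqrt m,m$. A randomized polynomial-time reduction maps a 3CNF formula $\varphi$ to an integer $m$, a number $\theta\in[m^{-4},1]$, an efficiently samplable distribution $\mathcal D$, and an efficiently recognizable set $\mathcal V$ of vectors. Put $k=m^\delta$ and $\kappa=\sqrt{m^5/N}$. With probability at least $0.98$:*

*(a) If $\varphi$ is satisfiable, some $w^*\in\mathbb B(2)$ and $u^*\in\mathcal U_{(1,\kappa)}$ have $\mathcal L_2(w^*;u^*)\le k^9\theta^2$. For $N=1$, the reduction can compute $u^*$.*

*(b) For every $w\in\mathcal V$ and non-decreasing $u$, we have $\mathcal L_2(w;u)\ge m\theta^2/k^{29}$. If $\varphi$ is unsatisfiable, $\mathcal V$ contains every vector.*

*(c) For $N\le\sqrt m$, the marginal is well-behaved. For $N=m$ and satisfiable $\varphi$, it is well-behaved along $w^*$. The constants $L,R$ are absolute, and $\mathbf E[xx^\top]\preceq I$.*

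Section 3.1 describes the distribution. Sections 3.2 and 3.3 prove the proposition, and Section 3.4 deduces the lower bounds.

### 3.1 The Construction

The starting point is the following lemma, proved in Appendix A.

**Lemma 3.2 (Hard Inequalities).** *Fix $\delta>0$. A randomized polynomial-time reduction maps $\varphi$ to vectors $\xi_0,\dots,\xi_{m-1}\in\mathbb R^D$ with $\|\xi_i\|_1\le1$, where $m\ge D$ is a power of $16$. With $k=m^\delta$, the following hold with probability at least $0.99$:*

*(i) $\sum_i|\xi_i|\le k\mathbf 1$ entrywise.*

*(ii) If $\varphi$ is satisfiable, some $v\in\{0,1\}^D$ with $\|v\|_1\le k$ has $v\cdot\xi_i\ge1/(km)$ for all but $k$ indices.*

*(iii) If $\varphi$ is unsatisfiable, every $v\in\mathbb R^D$ has $v\cdot\xi_i\le-\|v\|_1/(km)$ for at least $m/k$ indices.*

Split the indices into consecutive blocks of size $N$, and let $\mathrm{bl}(i)$ be the block of $i$. Add a coordinate, with basis vector $e_I$, for each dyadic interval $I$ contained in a block. The resulting dimension $d$ lies in $[m,3m]$. Define
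$$\xi_i'=\xi_i+\frac1{2k^3N}\sum_{l\in\mathrm{bl}(i)}|\xi_l|,\qquad \mu_i=\frac1k\Big(e_{\{i\}}+2\sum_Ie_I\Big).$$
The last sum runs over at most $\log_2N$ dyadic intervals that partition $\{l\in\mathrm{bl}(i):l<i\}$. If $N=1$, set $\mu_i=0$ instead. The parameters are
$$J=m^3,\quad h=\frac1{k^9m},\quad \tau=\frac1{k^9N},\quad \Delta=\frac{k^7}N,\quad \theta=\frac1{2\Delta J},\quad H=\frac{\kappa\theta}{6km}.$$

There are $J$ windows $j=0,\dots,J-1$. For window $j$ we always write $i=j\bmod m$. Its position is $s_j=\Delta(j+N\lfloor j/N\rfloor)$, so $\theta s_j\in[0,1]$. Its offset $o_j$ is an independent uniform unit vector if $N=\sqrt m$, and is zero otherwise. Its two centers are
$$c_{j,0}=\mu_i+o_j,\qquad c_{j,1}=c_{j,0}+\xi_i',$$
and both have norm at most $4$.

Write $x=(x_0,x')\in\mathbb R\times\mathbb R^d$. For $\iota\in\{0,1\}$, the *cluster* $(j,\iota)$ is the distribution
$$x_0=2+\theta(s_j+hg_0),\qquad x'=(1+\tau g_1)\,c_{j,\iota}+hg,\qquad y=x_0+(j+\iota)H,$$
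where $g_0,g_1\in\mathbb R$ and $g\in\mathbb R^d$ are independent standard Gaussians.

In $\mathcal D$, each cluster has weight $h^2\theta$. Their total weight $M$ satisfies
$$M=\frac{h^2}\Delta,\qquad MH^2=\frac{m\theta^2}{36k^{27}}.\tag{1}$$
The remaining weight goes to the *bulk*, where $x_0$ is uniform on $[-1,1]$, $x'\sim\mathcal N(0,I/2)$ is independent of it, and $y=x_0$.

Finally, $\mathcal V$ is the set of $w=(w_0,w')$ such that $w'\cdot\xi_i'\le0$ for at least $m/(2k)$ indices.

### 3.2 The Gap in $L_2^2$ Error

*Proof of Proposition 3.1(b).* Suppose $w'\cdot\xi_i'\le0$. Couple the two clusters of window $j$ by using the same Gaussians. The points differ by $(0,(1+\tau g_1)\xi_i')$ and the labels by $H$. When $g_1\ge0$, the prediction at the higher label is at most the prediction at the lower label. The two squared residuals then sum to at least $H^2/2$.

For $w\in\mathcal V$ there are at least $J/(2k)$ such windows. By (1), the loss is at least $MH^2/(16k)\ge m\theta^2/k^{29}$.

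Now let $\varphi$ be unsatisfiable, and let $v$ consist of the first $D$ coordinates of any $w'$. By Lemma 3.2(i),
$$\sum_i|v\cdot(\xi_i'-\xi_i)|\le\frac{\|v\|_1}{2k^2}.$$
At most $m/(2k)$ of these terms exceed $\|v\|_1/(km)$. Lemma 3.2(iii) gives $w\in\mathcal V$. ∎

*Proof of Proposition 3.1(a).* Take $v$ from Lemma 3.2(ii), and set $\alpha_i=v\cdot|\xi_i|$ and $A_i=\sum_{l\in\mathrm{bl}(i)}\alpha_l$. Then $\sum_i\alpha_i\le k^2$. Extend $v$ by $v_I=k\sum_{l\in I}\alpha_l$, so that $\|v\|_2\le k^4$, and let $w^*=(1,\theta v)\in\mathbb B(2)$.

Except with negligible probability, $|v\cdot o_j|\le k^5/\sqrt m$ for all $j$. Also $|v\cdot\xi_i'|\le\alpha_i+A_i/N$, and for $N>1$,
$$v\cdot\mu_i=\alpha_i+2\sum_{l\in\mathrm{bl}(i),\ l<i}\alpha_l.\tag{2}$$

**The clusters are narrow.** Use the coordinate $t=(w^*\cdot x-2)/\theta$, and put
$$r_i=\frac1{3km}+\frac{A_i}{4k^3N}.$$
On cluster $(j,\iota)$, the variable $t$ is Gaussian with mean $t_{j,\iota}=s_j+v\cdot c_{j,\iota}$. Its standard deviation is at most
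$$2hk^4+\tau\big(4A_i+|v\cdot o_j|\big)\le r_i/k.\tag{3}$$
Here we used that $o_j\ne0$ only when $N=\sqrt m$. Thus $|t-t_{j,\iota}|\le r_i$ except with negligible probability.

**The windows stay in order.** Define
$$Z_j=\{t:|t-s_j-v\cdot\mu_i|\le\alpha_i+\Delta/3\},\qquad P_j=t_{j,0}+r_i+\Big[0,\frac1{3km}\Big].$$
The interval $Z_j$ contains $P_j$ and the $r_i$-neighborhoods of both means, because
$$|v\cdot o_j|+A_i/N+r_i+1/(3km)\le\Delta/3.$$

The intervals $Z_j$ are disjoint and increasing in $j$. Within a block, $s_j$ increases by $\Delta$, and (2) gives $v\cdot\mu_i+\alpha_i=v\cdot\mu_{i+1}-\alpha_{i+1}$. Between blocks, $s_j$ increases by $\Delta+k^7$, while $|v\cdot\mu_i|+\alpha_i\le2k^2$.

**The link.** Let $u^*(z)=z+H\,S((z-2)/\theta)$. Here the continuous staircase $S$ starts at zero, rises linearly by one on each $P_j$, and is constant elsewhere. The slopes of $u^*$ are $1$ and $1+\kappa/2$, and all steps lie in $z>3/2$. Hence $u^*\in\mathcal U_{(1,\kappa)}$.

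If $v\cdot\xi_i\ge1/(km)$, then $t_{j,1}-t_{j,0}\ge2r_i+1/(3km)$. The step $P_j$ then separates the two neighborhoods, and $S=j+\iota$ on the neighborhood of $t_{j,\iota}$. At most a $k/m$ fraction of the windows fail this condition. On them $|S-(j+\iota)|\le1$ throughout $Z_j$. On the bulk, $S=0$ except with negligible probability. Since $S\le J$, the exceptional events contribute negligibly, and
$$\mathcal L_2(w^*;u^*)\le2\theta^2\,\mathbf E[(v\cdot x')^2]+2MH^2k/m+\theta^2\le k^9\theta^2.$$

When $N=1$, we have $c_{j,0}=0$, so the lower cluster has standard deviation at most $2hk^4$. We may then use $P_j=s_j+[\frac1{3km},\frac2{3km}]$, which does not depend on $v$. ∎

### 3.3 Density Bounds in Every Plane

*Proof of Proposition 3.1(c).* The second-moment bound follows from $M=o(1)$. Density bounds for lines follow from those for planes by integration.

Every plane $V$ contains a unit vector with first coordinate zero. It therefore has an orthonormal basis $(\cos\phi,\,p\sin\phi)$, $(0,q)$, where $p,q$ are orthogonal unit vectors. Let $X,Y$ be the coordinates of $x$ in this basis.

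On the bulk, $X$ and $Y$ are independent, symmetric and log-concave, with variances in $[1/3,1/2]$. So the bulk satisfies both density bounds with absolute constants. It remains to bound from above the contribution $\gamma^{\mathrm{cl}}$ of the clusters.

The covariance of $(X,Y)$ on a cluster dominates $\mathrm{diag}(\theta^2h^2,h^2)$. Hence, for any nonzero $f\in V$, a cluster with projected mean $\bar z$ contributes at most
$$\exp\Big(-\frac{(f\cdot(z-\bar z))^2}{2\,\mathrm{Var}(f\cdot x)}\Big)\tag{4}$$
to $\gamma^{\mathrm{cl}}(z)$. The means have norm at most $5$, and the variance in any unit direction is at most $k^{-2}$. Thus $\gamma^{\mathrm{cl}}(z)\le e^{-\|z\|_2}$ for $\|z\|_2\ge6$. It suffices to prove $\gamma^{\mathrm{cl}}=O(1)$.

**Case 1: $N=m$ and $w^*\in V$.** Take $f=w^*$ in (4). The $t$-coordinate of $z$ lies in at most one $Z_j$, and that window contributes at most $2$. By (3), every other cluster contributes at most $e^{-k^2/2}$.

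**Case 2: $N\le\sqrt m$ and $|\cos\phi|\ge1/2$.** On a cluster of window $j$,
$$\frac{X-2\cos\phi}{\theta\cos\phi}=s_j+\lambda(1+\tau g_1)+h'g',$$
where $\lambda$ is a real number depending on the cluster, $h'\ge h$, and $g'$ is a standard Gaussian independent of $g_1$. Whatever $\lambda$ is, the density of this variable at $t$ is at most
$$\min\Big\{\frac1h,\ \frac2{\tau|t-s_j|}\Big\}.\tag{5}$$
Indeed, if $|\lambda|\ge|t-s_j|/2$, its standard deviation is at least $\tau|t-s_j|/2$. Otherwise $t$ is at distance at least $|t-s_j|/2$ from the mean, and a Gaussian density at distance $r$ from its mean is at most $1/r$.

The summand $h\,q\cdot g$ of $Y$ is independent of $(X,g_1)$. So the joint density is at most $1/h$ times the density of $X$. The positions $s_j$ are $\Delta$-separated, and summing (5) gives
$$\gamma^{\mathrm{cl}}\lesssim h^2\theta\cdot\frac1{h\theta}\Big(\frac1h+\frac{\log J}{\tau\Delta}\Big)=1+\frac{N^2\log J}{k^7m}=O(1).$$

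**Case 3: $N\le\sqrt m$ and $|\sin\phi|\ge1/2$.** Now $X$ has a Gaussian summand of standard deviation at least $h/2$, independent of $Y$ and of the rest of $X$. Hence $\gamma^{\mathrm{cl}}\lesssim(M/h)\sup f_Y$, where $f_Y$ is the density of $Y$ on a uniformly random cluster. For $N=1$, the bound $f_Y\le1/h$ suffices.

Let $N=\sqrt m$. Each residue $i$ has $m^2$ independent offsets, and a slab of width $h$ has spherical measure $O(h\sqrt d)$. By the VC inequality, with probability $1-o(1)$, every such slab contains an $O(m^{-1/2})$ fraction of the offsets of every residue. The same then holds for the centers.

Conditioning on $g_1$, for which $|\tau g_1|\le1/2$ except with negligible probability, gives $f_Y\lesssim1/(h\sqrt m)$. Therefore $\gamma^{\mathrm{cl}}\lesssim1/(\Delta\sqrt m)\le1$. ∎

### 3.4 Proof of the Lower Bounds

The choices $N=1,\sqrt m,m$ give $m=\kappa^{2/5},\kappa^{4/9},\kappa^{1/2}$, respectively. Suppose an efficient learner beats the corresponding exponent by a constant. For a small enough $\delta$ in Proposition 3.1, its factor is at most $m/k^{39}$.

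Run it on $\mathcal D$ with $\epsilon=\theta^2$, stopping it at its time bound, and accept if it returns $\hat w\notin\mathcal V$. If $\varphi$ is satisfiable, then with probability at least $0.65$ its loss is below $m\theta^2/k^{29}$, and we accept. If $\varphi$ is unsatisfiable, we reject with probability at least $0.98$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. This proves Theorem 1.4 and the lower bounds in Theorems 1.5 and 1.6. ∎

## 4 Robust SIM Learning via Quadratic Scores

Fix a pair $(w^*,u^*)$ such that the marginal is well-behaved along $w^*$. Constants may now depend on $L$ and $R$.

### 4.1 Initialization

We make the standard normalizations of [ZWDD24]. Clipping the labels at a large polynomial bound affects the guarantee only by a constant factor and an arbitrarily small inverse polynomial. We shrink $w^*$ slightly so that $\beta=\|w^*\|_2$ lies on a fine grid, and we try every grid value.

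For the analysis, put $u^\circ(z)=(1-\eta/a)u^*(z)+\eta z$, where $\eta$ is a small inverse polynomial. This link belongs to $\mathcal U_{(a,b)}$ and has slope at least $\eta$ everywhere.

By trying powers of two, we may also assume that we know $\sigma$ such that
$$\mathcal L_2(w^*;u^*),\ \mathcal L_2(w^*;u^\circ)\le\sigma^2.$$
Here $\sigma^2$ is within a constant factor of the original loss of the pair plus $\epsilon'$, where $\epsilon'$ is a small constant multiple of $\epsilon/\kappa$.

### 4.2 Optimization

Choose a large constant $C_1$ and then a large constant $C_0$. Let $\ell=C_0\log(2\kappa)$. Set $G=\ell^2\kappa^{2/5}$ for a known link and $G=\ell^2\kappa^{1/2}$ otherwise. Call $w$ *good* if $\min_{u\in\mathcal F}\mathcal L_2(w;u)=O(G\sigma^2)$. The following form of alignment sharpness is proved in Appendix B.

**Proposition 4.1.** *Let $\sigma/b\le\rho\le\beta$ and $\sigma_\rho=\max\{\sigma,a\rho/(C_1\ell)\}$. Given $w\in\mathbb B(\beta)$ with $\|w-w^*\|_2\le2\rho$, one can efficiently compute a score $\psi$, with high probability, such that*
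$$\Gamma(w)=\mathbf E[\psi(w\cdot x,y)\,x]\cdot(w-w^*)\ge-8\sigma_\rho^2.$$
*Moreover, if $\Gamma(w)\le24\sigma_\rho^2$, then $w$ is good or $\|(w^*)^{\perp_w}\|_2\le\rho/4$. The score is at most a polynomial in the parameters times $1+|w\cdot x|$.*

**Algorithm 1 (Optimization).** Start with $c=0$ and $\rho=\beta$. While $\rho\ge\sigma/b$:

1. Run projected online gradient descent on $\mathbb B(\beta)\cap(c+\mathbb B(\rho))$, using fresh-sample estimates of $\mathbf E[\psi x]$ as gradients.
2. Choose an iterate $w$ uniformly at random and record it.
3. Set $c=\pm\beta w/\|w\|_2$ with a random sign (keep $c$ if $w=0$), and halve $\rho$.

Finally, record $c$.

Suppose a round starts with $\|c-w^*\|_2\le\rho$. After polynomially many steps, the regret bound [Zin03] makes the average of $\Gamma$ over the iterates at most $8\sigma_\rho^2$. By Markov's inequality applied to $\Gamma+8\sigma_\rho^2\ge0$, at least half of the iterates have $\Gamma\le24\sigma_\rho^2$.

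Such an iterate is either good, or one of the two signs gives $\|c-w^*\|_2\le\sqrt2\rho/4\le\rho/2$. If the invariant lasts until $\rho<\sigma/b$, then $c$ is good by Lipschitz continuity. There are $O(\log(2+bW/\sigma))$ rounds, and each succeeds with constant probability. Thus a good vector is recorded with inverse-polynomial probability.

### 4.3 Testing

Repeat Algorithm 1 polynomially many times for every guess of $\beta$ and $\sigma$. If the link is unknown, fit it by least squares for each recorded vector. Return the best candidate on a fresh sample; bounded labels and subexponential tails make polynomially many samples sufficient. The loss is $O(G\sigma^2)+\epsilon/2$. This proves the upper bounds in Theorems 1.5 and 1.6. ∎

## 5 Conclusion

A polynomial dependence on $b/a$ is unavoidable in Problem 1.1, and an unknown link costs an additional polynomial factor. We determined the exponent for known links and for directional learners. For an unknown link with density bounds in all planes, it remains open where in $[4/9,1/2]$ the exponent lies. Any improvement on $1/2$ must use planes that miss $w^*$. Our lower bounds do not cover improper learners or running times superpolynomial in $b/a$, and we have not optimized sample complexity.

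## References

- [ABSS97] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. JCSS, 1997.
- [Che10] M. Cheraghchi. Applications of derandomization theory in coding. PhD thesis, EPFL, 2010.
- [DKM19] I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. NeurIPS 2019.
- [DKMR22] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Hardness of learning a single neuron with adversarial label noise. AISTATS 2022.
- [DKTZ22] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning a single neuron with adversarial label noise via gradient descent. COLT 2022.
- [DKZ20] I. Diakonikolas, D. Kane, N. Zarifis. Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. NeurIPS 2020.
- [GGK20] S. Goel, A. Gollakota, A. Klivans. Statistical-query lower bounds via functional gradients. NeurIPS 2020.
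- [GGKS23] A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. NeurIPS 2023.
- [GUV09] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. JACM, 2009.
- [KKKS11] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS 2011.
- [KS09] A. Kalai, R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. COLT 2009.
- [Ope26] OpenAI. Research report, Chapter 7 (polynomial-factor hardness of the closest vector problem), 2026.
- [SA90] H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math., 1990.
- [Son26] Z. Song. Hardness of Euclidean closest vector within $n^{1/2-\epsilon}$ and binary nearest codeword within $n^{1-\epsilon}$. ePrint 2026/1655.
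- [WZD26] P. Wang, N. Zarifis, J. Diakonikolas. Efficient optimization on the Euclidean sphere: Riemannian gradient alignment as a unifying principle. arXiv:2609.07723.
- [WZDD23] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning a single neuron via sharpness. ICML 2023.
- [WZDD25] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
- [ZWDD24] N. Zarifis, P. Wang, I. Diakonikolas, J. Diakonikolas. Robustly learning single-index models via alignment sharpness. arXiv:2402.17756.
- [ZWDD25] N. Zarifis, P. Wang, I. Diakonikolas, J. Diakonikolas. Robustly learning monotone generalized linear models via data augmentation. arXiv:2502.08611.

# Appendix

**Organization.** Appendix A proves Lemma 3.2 and Appendix B proves Proposition 4.1. Notation introduced in an appendix is local to it.

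## A Omitted Proofs from Section 3

Pad $\varphi$ so that it has $n$ variables and at most $n$ clauses, where $n$ is a power of two. Let $\omega=n^{-c_0}$ for a large absolute integer $c_0$. Let $r$ be a large integer depending on $\delta$. Constants inside $O(\cdot)$ do not depend on $r$.

### A.1 Hashing

**Fact A.1 ([GUV09, Theorem 3.3]).** *Let $E$ be irreducible of degree $n$ over $\mathbb F_q$, and let $g\ge2$ be an integer. For $t\in\mathbb F_q$ and a polynomial $f$ of degree less than $n$, define*
$$\pi_t(f)=\big((f^{g^i}\bmod E)(t)\big)_{i=0}^{r-1}\in\Sigma:=\mathbb F_q^r.$$
*Every set $U$ of at most $K=g^r$ such polynomials satisfies $\sum_t|\pi_t(U)|\ge(q-ngr)|U|$.*

Take $g=n^r$ and $q=n^{r+c_0+2}$. Then $ngr\le\omega q$, $K=n^{r^2}$ and $|\Sigma|=n^{r^2+O(r)}$. Identify $\mathbb F_2^n$ with the polynomials that have coefficients in $\mathbb F_2$. Since $g$ and $q$ are powers of two, each $\pi_t$ is additive, as observed in [Che10].

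**Lemma A.2.** *Let $Z$ be a random element of $\mathbb F_2^n$. Suppose that for every $t$ there is a list $\Lambda_t$ of size at most $K/3$ with $\Pr[\pi_t(Z)\notin\Lambda_t]\le\eta$. Then some $t$ and some map $F:\Sigma\to\mathrm{supp}(Z)$ satisfy $\Pr[F(\pi_t(Z))\ne Z]\le2\eta+\omega$.*

*Proof.* Let $U$ be the set of support points $z$ with $\pi_t(z)\in\Lambda_t$ for at least half of all $t$. Then $\Pr[Z\notin U]\le2\eta$. A subset $U'\subseteq U$ of size $K$ would have $\sum_t|\pi_t(U')|\le qK/3+qK/2$, contradicting Fact A.1. So $|U|<K$.

Order $U$ by decreasing probability, and decode each value to its first preimage in $U$. By Fact A.1, among the first $j$ points at most $\omega j$ are decoded wrongly, on average over $t$. Summation by parts bounds the average probability of wrong decoding within $U$ by $\omega$. ∎

### A.2 A Linear System with No Sparse Approximate Solution

Introduce *symbols* $X_i\in\mathbb F_2$ for $i\in[n]$, and $X_{I,t}\in\Sigma$ for dyadic $I\subseteq[n]$ and $t\in\mathbb F_q$. There are $p=n^{O(r)}$ symbols. The *rules* are the clauses of $\varphi$ together with
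$$X_{\{i\},t}=\pi_t(X_ie_i),\qquad X_{I,t}=X_{I',t}+X_{I'',t},$$
where $I',I''$ are the halves of $I$. A partial assignment is *legal* if it obeys every rule contained in its domain.

The *base system* has an unknown $v_\alpha$ for each legal assignment $\alpha$ to at most five symbols. For every $\alpha$ on at most four symbols and every further symbol, an equation says that $v_\alpha$ is the sum of the unknowns of its legal extensions to that symbol. Unknowns on a single symbol are *primary*. Let $\mathrm{err}(v)$ be the sum of the absolute residuals of the equations.

**Lemma A.3.** *Let $\varphi$ be unsatisfiable and $v\ge0$. Then $\mathrm{err}(v)$, plus the sum of the primary unknowns of value at most $4v_\emptyset/K$, is at least $\omega v_\emptyset$.*

*Proof.* Suppose not, and normalize $v_\emptyset=1$. For each set $S$ of at most five symbols, $v$ defines a measure on the legal assignments to $S$. The *weight* of an event is its measure on the symbols it involves. Enlarging $S$ changes this measure by at most $\omega$. Thus all total masses are $1\pm\omega$, and a union bound over constantly many events on at most five symbols holds up to $O(\omega)$. Also, each symbol lies in a list of at most $K/3$ values, except with weight $\omega$.

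For each dyadic $I$ of length $2^l$, we construct a function $Z_I$ of a *single* symbol, whose values are vectors supported on $I$. Each of the events
$$X_{I,t}\ne\pi_t(Z_I)\quad(t\in\mathbb F_q),\qquad X_i\ne(Z_I)_i\quad(i\in I)\tag{6}$$
will have weight at most $\eta_l$, where $\eta_0=0$ and $\eta_l=O(\eta_{l-1}+\omega)$.

For $I=\{i\}$, take $Z_I=X_ie_i$. Otherwise let $Z=Z_{I'}+Z_{I''}$, a function of two symbols. By additivity and a union bound on five symbols, the events (6) with $Z$ in place of $Z_I$ have weight $O(\eta_{l-1}+\omega)$. Hence $\pi_t(Z)$ lies in the list of $X_{I,t}$, except with weight of the same order.

Apply Lemma A.2 to the normalized measure on the two symbols of $Z$, obtaining $t^*$ and $F$. Set $Z_I=F(X_{I,t^*})$. Then $Z_I\ne Z$ has weight $O(\eta_{l-1}+\omega)$, and a union bound on four symbols gives (6).

At the root, each clause is falsified by $Z_{[n]}$ with weight $n^{O(1)}\omega$, where the exponent does not depend on $c_0$. These events all concern one symbol. For large $c_0$ their weights sum to less than $1/2$, so some value of $Z_{[n]}$ satisfies $\varphi$. This is a contradiction. ∎

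We now compose the system with itself. Start with one unknown $v_0$, regarded as primary at level $0$. For $l=1,\dots,r$, attach a fresh level-$l$ copy of the base system to each primary unknown of level $l-1$, using that unknown as $v_\emptyset$. Write all the equations as $Av=0$. The number of unknowns satisfies $n^{r^3}\le D\le n^{r^3+O(r^2)}$.

Let $B$ be the $Q\times D$ matrix obtained by stacking $I$, $A$ and $-A$. Put $k_0=n^{Cr^2}$ for a large absolute constant $C$. Each unknown occurs in at most $2p+5$ equations, and each equation has at most $|\Sigma|+1$ terms. So all rows and columns of $B$ have $\ell_1$ norm at most $k_0$, and $D\le Q\le k_0D$.

**Lemma A.4.** *If $\varphi$ is satisfiable, some nonzero $v\in\{0,1\}^D$ has $Bv\ge0$ and $\|v\|_1\le k_0$. Otherwise, every $v$ with $\|v\|_1=1$ either has $\|(Bv)_-\|_1\ge1/k_0$, or has at least $D/k_0$ coordinates of value at least $1/(k_0D)$.*

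*Proof.* A satisfying assignment extends to all symbols. Set $v_0=1$, use the indicators of its restrictions in each copy whose $v_\emptyset$ is one, and use zero elsewhere. There are $p^{O(r)}\le k_0$ ones.

For the second statement, suppose $\|(Bv)_-\|_1=\|v_-\|_1+\|Av\|_1<1/k_0$. Then $\bar v=v_+$ has $\|\bar v\|_1\ge1/2$ and $\|A\bar v\|_1\le(2p+6)/k_0$. The total mass of a copy is at most $(p+1)^5(\bar v_\emptyset+\mathrm{err})$. Induction over the levels gives $\|\bar v\|_1\le n^{O(r^2)}(\bar v_0+\|A\bar v\|_1)$. For large $C$, it follows that $\bar v_0\ge n^{-O(r^2)}$, with an exponent independent of $C$.

Let $M_l$ be the sum of the level-$l$ primary entries of $\bar v$ that are at most $(4/K)^l$. Apply Lemma A.3 to the copies attached to the entries counted in $M_{l-1}$. This shows that $M_l$ is at least $\omega M_{l-1}$ minus the total residual at level $l$. Hence
$$M_r\ge\omega^r\bar v_0-\|A\bar v\|_1\ge n^{-O(r^2)}.$$
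Entries below $1/(k_0D)$ contribute at most $1/k_0\le M_r/2$. The number of remaining entries is at least $(K/4)^rM_r/2\ge D/k_0$. ∎

### A.3 Proof of Lemma 3.2

The negative part of $Bv$ may be concentrated on few rows. Averaging random rows makes it visible.

**Claim A.5.** *Let $Z$ be uniform on a list of $Q$ reals, with $\mathbf E|Z|=1$ and $\mathbf EZ_-\ge\beta$. Put $\beta'=\beta/(16(1+\ln Q))$. For some power of two $t\le Q$, the average of $t$ independent copies of $Z$ is at most $-\beta'$ with probability at least $\beta'$.*

*Proof.* Sort the negative entries by magnitude and compare with the harmonic series. This gives $\lambda\le Q$ such that $\lambda\pi\ge16\beta'$, where $\pi=\Pr[Z\le-\lambda]$. If $\lambda\le8$, take $t=1$.

Otherwise take $t\in(\lambda/8,\lambda/4]$. Consider the event that a specified copy is at most $-\lambda$ and the absolute values of the others sum to at most $\lambda/2$. By Markov's inequality it has probability at least $\pi/2$. These $t$ events are disjoint, so their union has probability at least $\lambda\pi/16$. On each of them the average is at most $-2$. ∎

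Define a random vector $f$ as follows. With probability $1/2$, it is $-e_i$ for a uniform $i\in[D]$. Otherwise it is the average of $t$ independent uniform rows of $B$, where $t$ is uniform among the powers of two up to $Q$. Set
$$\xi=\frac1{2k_0}\Big(f+\frac{\mathbf 1}{k_0^6D}\Big).$$
Then $\|\xi\|_1\le1$ and $\mathbf E|\xi|\le\mathbf 1/D$.

In the satisfiable case, the vector from Lemma A.4 has $v\cdot\xi\ge1/(k_0^8D)$ except with probability $k_0/D$.

In the unsatisfiable case, let $\|v\|_1=1$. We claim that $v\cdot f\le-1/(k_0^5D)$ with probability at least $k_0^{-4}$. This is immediate in the second alternative of Lemma A.4. In the first, a uniform entry $Z$ of $Bv$ has $\mathbf E|Z|\ge1/(k_0^2D)$ and $\mathbf EZ_-\ge k_0^{-2}\,\mathbf E|Z|$, so Claim A.5 applies after scaling. Therefore $v\cdot\xi\le-1/(k_0^7D)$ with probability at least $k_0^{-4}$.

Draw $m$ independent copies of $\xi$, where $m$ is the power of $16$ in $[k_0^9D,16k_0^9D)$. Chernoff bounds give (i) and (ii) with $k_0^{11}$ in place of $k$. The VC inequality for affine halfspaces has error $O(k_0^{-4.5})$, which gives (iii) for all $v$ simultaneously. For large $r$ we have $k_0^{11}\le m^\delta$, and increasing $k$ only weakens the three properties. ∎

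## B Omitted Proofs from Section 4

Write $s=w\cdot x$, $z=w^*\cdot x$, $\nu=\|(w^*)^{\perp_w}\|_2$ and $T=\ell\rho$. In orthonormal coordinates on a plane containing $w$ and $w^*$,
$$s=\|w\|_2x_1,\qquad z=\alpha x_1+\nu x_2,\qquad|\alpha|\le\beta.$$
For $w=0$ we take $\nu=\beta$.

Let $\mathcal E=\{|s-z|\le T\}$. Subexponential tails give $\mathbf E[(T+|s-z|)^2\mathbf 1_{\mathcal E^c}]\lesssim T^2e^{-\Omega(\ell)}$. By Cauchy–Schwarz, every contribution of $\mathcal E^c$ below is at most $O((\sigma_\rho+bT)^2)e^{-\Omega(\ell)}$. Since $bT\le C_1\ell^2\kappa\sigma_\rho$, this is at most $\sigma_\rho^2/2$ for large $C_0$. We call such contributions *tail terms*.

### B.1 Fitted Links

Let $\phi$ be odd, non-decreasing and Lipschitz, with antiderivative $\Phi$. Let $u$ minimize $\mathbf E\,\Phi(u(s)-y)$ over $\mathcal U_{(a,b)}$, up to a sufficiently small inverse polynomial. Restricting to piecewise linear links on a fine grid makes this a convex program of polynomial size, solvable from polynomially many samples. The score is $\psi=\phi(r)$, where $r=u(s)-y$.

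Put $f=(u^\circ)^{-1}\circ u$. Let $\tilde f(s)$ be the projection of $f(s)$ onto $[s-2T,s+2T]$, and let $\zeta=\tilde f(s)-z$.

**Lemma B.1.** *$\Gamma(w)\ge\mathbf E[\phi(r)\zeta]-\sigma^2/2$.*

*Proof.* We show that $u_1(s)=u(s)+\eta(s-\tilde f(s))$ belongs to $\mathcal U_{(a,b)}$. It vanishes at zero. On an interval on one side of zero, let $\mu$ be the difference quotient of $u$. That of $f$ is $\mu/\lambda$, where $\lambda\ge\eta$ is an admissible slope on that side. Clipping multiplies an increment by some $c\in[0,1]$. So the difference quotient of $u_1$ is $\mu+c\eta(1-\mu/\lambda)$, a convex combination of $\mu$ and $\lambda$.

Near-optimality of $u$ and smoothness of $\Phi$ along the segment to $u_1$ now give $\mathbf E[\phi(r)(s-\tilde f(s))]\ge-\sigma^2/2$. Add $\mathbf E[\phi(r)\zeta]$ to both sides. ∎

Let $e=u(s)-u^\circ(z)$ and $n=y-u^\circ(z)$, so that $r=e-n$. On $\mathcal E$, the numbers $\zeta$ and $e$ have the same sign, and
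$$\min\{|f(s)-z|,T\}\le|\zeta|\le3T.\tag{7}$$

### B.2 Proof of Proposition 4.1

**Case 1: $\sigma_\rho>\sigma$.** Whether or not the link is known, use a fitted link with $\phi(r)=\sigma_\rho r/T$. Its residual has $L_2$ norm $O(\sigma+b\rho)$. Lemma B.1 and (7) give
$$\Gamma(w)\ge\frac{\sigma_\rho}T\,\mathbf E[|e\zeta|\mathbf 1_{\mathcal E}]-4\sigma_\rho^2.$$

Suppose $\nu>\rho/4$. On the region $|x_1|\le R$, $\alpha x_1\ge0$, $0\le x_2\le R$ we have $z\ge0$. For each $x_1$, at least a third of these values of $x_2$ satisfy $|z-\max\{f(s),0\}|\ge\nu R/3$. Thus, with constant probability, $\mathcal E$ holds, $|e|\gtrsim a\rho$ and $|\zeta|\gtrsim\rho$. It follows that $\Gamma(w)\ge(\Omega(C_1)-4)\sigma_\rho^2>24\sigma_\rho^2$.

In the remaining cases $\sigma_\rho=\sigma$, so $bT\lesssim\ell^2\kappa\sigma$.

**Case 2: unknown link.** Use a fitted link with $\phi(r)=\mathrm{sign}(r)\,\bar r^2/T$, where $\bar r=\min\{|r|,2bT\}$. On $\mathcal E$, if $r\zeta<0$ then $|r|\le|n|$. Hence $\phi(r)\zeta\ge\bar r^2|\zeta|/T-6n^2$ there, and
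$$\Gamma(w)\ge\mathbf E[\bar r^2|\zeta|\mathbf 1_{\mathcal E}]/T-7\sigma^2.$$

Suppose $\Gamma(w)\le24\sigma^2$ and $\nu>\rho/4$. By (7), points of $\mathcal E$ with $|f(s)-z|\ge T/G$ contribute $O(G\sigma^2)$ to $\mathbf E\bar r^2$. The other points have $|e|\le bT/G$. Integrating first over $x_2$ shows that their probability is $O(T/(G\nu))=O(\ell/G)$. Therefore
$$\mathbf E\bar r^2\lesssim\big(G+\ell^5\kappa^2/G^3\big)\sigma^2\lesssim G\sigma^2.$$

Clip $u$ pointwise between $u^\circ-bT$ and $u^\circ+bT$. The result $\tilde u$ lies in $\mathcal U_{(a,b)}$. On $\mathcal E$,
$$|\tilde u(s)-u^\circ(z)|\le\min\{|e|,2bT\}\le\bar r+|n|.$$
The rest is a tail term. So $\mathcal L_2(w;\tilde u)\lesssim G\sigma^2$, and $w$ is good.

**Case 3: known link.** Now write $u=u^*$, $e=|u(z)-u(s)|$ and $n=y-u(z)$. Let $\bar y$ be the projection of $y$ onto $[u(s)-bT,u(s)+bT]$. Define
$$\psi(s,y)=\begin{cases}-\inf_{0<t\le T}(\bar y-u(s-t))^2/t,&\bar y\ge u(s),\\ \phantom{-}\inf_{0<t\le T}(u(s+t)-\bar y)^2/t,&\bar y<u(s).\end{cases}$$
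We have $|\psi|\le4b|\bar y-u(s)|\le4b^2T$. Only $t\ge|\bar y-u(s)|/(4b)$ matters, so a grid search evaluates $\psi$ to any inverse-polynomial accuracy.

Call a pair with $z>s$ *bad* if some $t\in(0,T]$ satisfies
$$(u(z)-u(s-t))^2\,\frac{z-s}t<\frac{e^2}G.\tag{8}$$
Bad pairs with $z<s$ are defined and treated symmetrically. Note that (8) forces $t>G(z-s)$, so bad pairs have $|z-s|<T/G$.

On $\mathcal E$ we have $|\bar y-u(z)|\le|n|$. When $\psi\cdot(s-z)$ is negative, taking $t=|s-z|$ shows that it is at least $-n^2$. When the pair is not bad and $|n|\le e/2$, the failure of (8) gives $\psi\cdot(s-z)\ge e^2/(4G)$. When $|n|>e/2$, we have $e^2/(4G)\le n^2$. Together,
$$\Gamma(w)\ge\frac1{4G}\,\mathbf E[e^2\mathbf 1_{\mathcal E,\ \text{not bad}}]-3\sigma^2.\tag{9}$$
Suppose $\Gamma(w)\le24\sigma^2$ and $\nu>\rho/4$. It remains to prove $\mathbf E[e^2\mathbf 1_{\text{bad}}]\lesssim G\sigma^2$.

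*Subcase $\|w\|_2\ge\beta/\ell$.* Fix $g=z-s>0$ and let $e(s)=u(s+g)-u(s)\le bg$. If $t$ witnesses (8), then
$$u(s+g)-u(s-t)\le bg\sqrt{t/(Gg)}\le bt/G.$$
On $I=[s-t,s]$ we have $\int_Ie\le g\,(u(s+g)-u(s-t))$, and hence $\int_Ie^2\le b^2g^2|I|/G$.

Enlarge these intervals slightly to make them open. A compact set of bad $s$ then has a finite subcover with overlap at most two. Consequently, within any interval of length $T$, the integral of $e^2$ over bad $s$ is $O(b^2g^2T/G)$.

The density of $(s,z-s)$ is at most $e^{-L|s|/\|w\|_2}/(L\nu\|w\|_2)$. Summing over intervals of length $T$ and integrating over $g<T/G$ gives
$$\mathbf E[e^2\mathbf 1_{\text{bad}}]\lesssim\frac{b^2T^2}{G^4}\cdot\frac T\nu\Big(1+\frac T{\|w\|_2}\Big)\lesssim\frac{\ell^7\kappa^2}{G^4}\,\sigma^2\le G\sigma^2.$$

*Subcase $\|w\|_2<\beta/\ell$.* Here $\rho\ge\beta/4$, so $\nu\ge\beta/16$. Put $c=R/128$ and $\Lambda=u(2c\beta)-u(-2c\beta)$. The event $|s|>c\beta$ has probability $e^{-\Omega(\ell)}$, so its bad pairs contribute no more than a tail term. Since $T/G\le c\beta$, all other bad pairs have $|s|,|z|\le2c\beta$ and contribute at most $\Lambda^2$.

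The rectangle $-R/64\le x_1\le0$, $R/2\le x_2\le R$ has constant probability. On it, $s\le0$ and $z\ge2c\beta$. Neither this rectangle nor its reflection through the origin contains a bad pair, and on one of the two we have $e\ge\Lambda/2$. Thus (9) gives $\Lambda^2\lesssim G\sigma^2$.

In both subcases $\mathbf Ee^2\lesssim G\sigma^2$, so $w$ is good. ∎
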